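# Attention Meets Leave-One-Out: The Price of a Faithful Explanation

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention weights come for free with a prediction. They are usually judged against leave-one-out scores, which cost one forward pass per word. Can an explanation have the price of the former and the faithfulness of the latter? We answer this question for transformers of any fixed depth on long documents, allowing sharp attention and non-smooth feed-forward blocks. The price is set by one number, the *instability* $\sigma$ of the attention maps. By sampling along the attention weights, we approximate all leave-one-out scores in about $\sigma$ forward passes. Under the Strong Exponential Time Hypothesis, this is optimal from three layers on. On documents masked at a constant rate, polylogarithmically many passes give a small *total* error over all words. A post-hoc method that sees only values and derivatives of the model needs linearly many queries for the same guarantee.

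## 1. Introduction

| Method | Document | Error | Cost |
|---|---|---|---|
| Sampled rollout (this paper) | arbitrary | $\varepsilon$ per word, $\varepsilon\sigma$ in total | $\sigma+\varepsilon^{-2}$ |
| Any algorithm, under SETH | worst case, given $\sigma$ | $1/4$ per word | at least $\sigma$ |
| Best algorithm, under SETH | masked at rate $p=T^{-\theta}$, $0<\theta\le1$ | $1/4$ per word | $1/p$ |
| Sampled rollout | masked at rate $1/2$ | $\varepsilon$ in total | $\varepsilon^{-2}$ |
| Queries to values and derivatives | any mask, $\sigma=1$ | $1/20$ in total | at least $T/2$ |

*Table 1. Number of forward passes (queries, in the last row) needed to estimate all leave-one-out scores on $T$ tokens, up to factors $T^{o(1)}$. The depth is fixed. The width, number of heads and Lipschitz constants are $T^{o(1)}$.*

A transformer reveals where each token looks at each layer, and it is natural to read these attention weights as an explanation. Jain and Wallace (2019) proposed a test: the weights should agree with the effect of removing each word. Attention often fails this test. Many refinements have followed, all seeking the accuracy of removal without its cost. That cost is substantial. A forward pass on $T$ tokens takes quadratic time, so removing the tokens one by one takes cubic time.

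Lopardo, Precioso and Garreau (2024) brought mathematics to the comparison. For a single attention layer, they expressed gradient and LIME explanations through the attention weights, and concluded that post-hoc methods are more informative. They left open the treatment of depth, non-linearities, repeated words and subword tokens. They also pointed out the importance of the token that replaces a removed word.

In this paper, we study the question behind the comparison: *can the attention weights of a deep model be turned into a faithful explanation, and at what cost?* They can, if they are used as sampling probabilities. We give an algorithm, prove that its cost has the optimal exponent, and show that no method based on outputs and gradients can match it. Table 1 collects the results.

**Summary of the paper.** Section 1.1 reviews earlier work, and Section 2 defines the model. Section 3 contains our main results, the algorithm (Theorem 3.1) and the matching lower bound (Theorem 3.2). Section 4 treats gradient-based and black-box methods. Section 5 turns to random masks, LIME and Shapley values. Limitations are listed in Section 6, and Section 7 concludes. All proofs are in the Appendix.

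### 1.1. Related work

**The debate.** The conclusions of Jain and Wallace (2019) were contested by Wiegreffe and Pinter (2019). Abnar and Zuidema (2020) introduced *rollout*, which multiplies the attention matrices of successive layers. Recent attention-only scores correlate much better with the effect of replacing a token (Jin et al., 2026), but the evidence is empirical.

**Fast leave-one-out scores.** All derivatives of a function cost about as much as the function itself (Baur and Strassen, 1983). We ask for an analogous statement about finite differences. Liu et al. (2024) give practical accelerations. Kramár et al. (2024) linearize the network, except that they recompute the first softmax affected by a change. Our exact treatment of large changes is in the same spirit, and is applied at every layer.

The closest guarantee is due to Liaw et al. (2026). Under a stability assumption, they estimate all scores to error proportional to $\varepsilon$ from $O(\sqrt{\log(1/\varepsilon)}/\varepsilon)$ evaluation calls, using Taylor expansions. They also prove a matching oracle lower bound. Our theorem needs no differentiability, applies to every document, and bounds the sum of the errors. Theorem 4.1 shows that derivative queries cannot achieve this. Our sampling step borrows the path-sampling idea of Cohen and Lewis (1999) for products of non-negative matrices.

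**Attention meets complexity.** A forward pass needs essentially quadratic time under the Strong Exponential Time Hypothesis, or SETH (Alman and Song, 2023). Saha et al. (2026) use three lists of orthogonal vectors to show that heads cannot share work. We start from the same problem, but let the perturbations enumerate the third list.

Hahn and Rofin (2024) bound the sensitivity of softmax transformers, with constants exponential in the query and key norms. As a tool, we need a polynomial bound on the movement of attention maps. We derive it from the circuit simulation of hard attention by Hao et al. (2022) and the switching lemma (Håstad, 1986; Linial et al., 1993).

## 2. Attention-based classifier

We write $[n]=\{1,\dots,n\}$ and denote by $\mathbb B$ the Euclidean unit ball of $\mathbb R^m$. Throughout, $T\ge3$.

### 2.1. General description

A document is a sequence of embeddings $x=(e_1,\dots,e_T)\in\mathbb B^T$, positional encodings included. Each position has a *replacement* $e'_t\in\mathbb B$, for instance the embedding of `[UNK]` at position $t$.

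A *word* is a non-empty set of positions, and we fix $d\le T$ disjoint words. A word may gather repeated occurrences or several subword tokens. Some positions, such as `[CLS]`, may belong to no word.

Let $x^j$ be the document in which word $j$ is replaced. The *leave-one-out scores* of a model $f$ are
$$\Delta_j(x)=f(x)-f(x^j),\qquad j\in[d].$$
For $z\in\{0,1\}^d$, the *masked document* $x_z$ is obtained by exchanging $e_t$ and $e'_t$ on all words with $z_j=1$. Thus $(x_z)^j=x_{z\oplus j}$, where $z\oplus j$ is $z$ with bit $j$ flipped. *Masking at rate $p$* means that the $z_j$ are independent Bernoulli variables with parameter $p$.

### 2.2. Attention

**Layers.** The model has $L$ layers and $K$ heads per layer. Starting from $h^0_t=e_t$, it computes
$$\alpha^{\ell,k}_{it}=\frac{\exp s^{\ell,k}_{it}(h^{\ell-1}_i,h^{\ell-1}_t)}{\sum_{t'}\exp s^{\ell,k}_{it'}(h^{\ell-1}_i,h^{\ell-1}_{t'})},\qquad o^{\ell,k}_i=\sum_t\alpha^{\ell,k}_{it}h^{\ell-1}_t,$$
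$$h^\ell_i=\Phi^\ell_i\big(h^{\ell-1}_i,o^{\ell,1}_i,\dots,o^{\ell,K}_i\big)\in\mathbb B,\qquad f(x)=\psi(h^L_1).$$
A score function may be identically $-\infty$, as in causal attention, provided that each row has a finite one. Such pairs $(i,t)$ are omitted from all sums. We write $\alpha_i$ for row $i$, and $\alpha_i(H)=\sum_{t\in H}\alpha_{it}$.

**Assumption.** There is $\Lambda\ge1$ such that $\psi$ is $\Lambda$-Lipschitz, and the finite scores and the maps $\Phi$ satisfy
$$|s(u,v)-s(u',v')|\le\Lambda\big(\|u-u'\|+\|v-v'\|\big),$$
$$\|\Phi(h,o)-\Phi(h',o')\|\le\Lambda\Big(\|h-h'\|+\frac1K\sum_k\|o^k-o'^k\|\Big).$$
This covers dot-product scores with rotary encodings and arbitrary positional biases. The maps $\Phi$ contain the value matrices, skip connections, ReLU blocks and regularized layer normalization. Attention may be sharp, since $\Lambda=O(\log T)$ already lets a head concentrate on one token.

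**Cost.** One *operation* is a score evaluation, a random draw, or $O(m)$ steps of real arithmetic, exponentials included. Evaluating $\Phi$ or $\psi$ counts as $K$ operations. A *pass* is $LKT^2$ operations, the order of the cost of a forward pass.

In the *long-document regime*, $L$ is fixed, while $K$, $\Lambda$ and the time of one operation are $T^{o(1)}$. A pass then takes time $T^{2+o(1)}$.

## 3. Attention-based explanations

The quantity that governs the cost of an explanation is the total movement of an attention row when the words are replaced in turn. We define the **instability** of the attention at $x$ as
$$\sigma(x)=1+\max_{\ell,k,i}\sum_{j=1}^dV^{\ell,k}_{ij},\qquad V^{\ell,k}_{ij}=\big\|\alpha^{\ell,k}_i(x^j)-\alpha^{\ell,k}_i(x)\big\|_1 .$$
It lies between $1$ and $1+2d$. It does not measure sharpness: a head that always attends to the previous token contributes nothing.

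### 3.1. Sampled rollout

The algorithm first runs the model on $x$. It then maintains, layer by layer, an estimate $u_{tj}\in\mathbb B$ of the state of token $t$ in the document $x^j$. At layer $0$ these states are known exactly.

Consider one head, with inputs $h_t$, weights $\alpha_{it}$ and outputs $o_i$ on $x$. Let $\tilde o_{ij}$ be its exact output at position $i$ on the inputs $(u_{tj})_t$. Put
$$\kappa_{itj}=s_{it}(u_{ij},u_{tj})-s_{it}(h_i,h_t),\qquad Y_{itj}=e^{\kappa_{itj}}(1,u_{tj})-(1,h_t)\in\mathbb R^{1+m}.$$
With $Z_{ij}=\sum_t\alpha_{it}e^{\kappa_{itj}}$, we have the identity
$$\big(Z_{ij},\,Z_{ij}\tilde o_{ij}\big)=(1,o_i)+\sum_t\alpha_{it}Y_{itj}.\tag{1}$$
The sum over $t$ is the source of the cubic cost. We approximate it as follows, using an integer parameter $n$.

1. **Find the large changes.** Compute $r_{tj}=\|u_{tj}-h_t\|$ and $H_j=\{t:r_{tj}>1/(2\Lambda)\}$.
2. **Treat them exactly.** If $i\in H_j$ or $\alpha_i(H_j)>1/2$, call $(i,j)$ *exceptional* and compute $\hat o_{ij}=\tilde o_{ij}$ directly. For the other pairs, compute the terms of (1) with $t\in H_j$.
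3. **Sample the rest along the attention.** For each $i$, draw $nd$ independent pairs $(t,j)$. First draw $t$ from $\alpha_i$, then draw $j$ from
$$P_t(j)=\frac12\Big(\frac1d+\frac{r_{tj}}{\sum_{j'}r_{tj'}}\Big),$$
taken to be uniform if the denominator vanishes. If $(i,j)$ is not exceptional and $t\notin H_j$, add $Y_{itj}/(nd\,P_t(j))$ to the estimate of (1).
4. **Normalize.** For each non-exceptional pair, divide the last $m$ coordinates of the estimate by the first, and project on $\mathbb B$. This gives $\hat o_{ij}$. If the first coordinate is not positive, use $0$.

The next estimates are $\Phi_i(u_{ij},\hat o^1_{ij},\dots,\hat o^K_{ij})$. After the last layer, the output is $\hat\Delta_j=f(x)-\psi(u_{1j})$.

**Theorem 3.1 (Leave-one-out meets attention).** *Let $\varepsilon,\delta\in(0,1/2]$. There is a choice of $n$, depending only on $\varepsilon,\delta,\Lambda,L,K,T$, such that the following holds for every model, document and choice of replacements. With probability at least $1-\delta$, sampled rollout satisfies*
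$$\max_j|\hat\Delta_j-\Delta_j|\le\varepsilon,\qquad\sum_j|\hat\Delta_j-\Delta_j|\le\varepsilon\,\sigma(x),$$
*and uses at most*
$$(2\Lambda)^{O(L)}\Big(\sigma(x)+\varepsilon^{-2}\log\frac{LKT}{\delta}\Big)$$
*passes.*

The proof is in Appendix A. Three points deserve attention.

(i) **The total error is controlled.** When the evidence is spread over the document, typical scores have order $1/T$, and even the zero vector has a small error per word. A bound on the sum remains meaningful. For instance, for every $q$, the $q$ words ranked highest have a total score that is optimal up to the $\ell_1$ error.

(ii) **Nothing is linearized.** Saturated heads and ReLU kinks cause no difficulty. The algorithm also does not need to know $\sigma$.

(iii) **Bounded scores are an easy case.** Suppose that each score function varies by at most $B$, as in the regime of Lopardo et al. (2024). Then Lemma F.1 and inequality (2) in Appendix A give $\sigma\le(2\Lambda e^B)^{O(L)}$ on every document, whatever its length.

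### 3.2. The cost is optimal

We use the randomized form of SETH (Impagliazzo and Paturi, 2001). It states that for every $\eta>0$ there is $k$ such that $k$-SAT on $N$ variables has no bounded-error algorithm running in time $O(2^{(1-\eta)N})$ on a word RAM.

Call a model *standard* if it has three layers, one head per layer, dot-product scores and ReLU blocks of constant depth, with width and $\Lambda$ polylogarithmic in $T$. Its embeddings are sums of a token part and a learned positional part, and a single `[UNK]` token serves as the replacement.

Call an output $\hat\Delta$ *$\gamma$-informative* if $\|\hat\Delta-\Delta\|_\infty\le1/4$, or if
$$\hat\Delta\neq0\quad\text{and}\quad\langle\hat\Delta,\Delta\rangle^2\ge T^{-\gamma/2}\|\hat\Delta\|^2\|\Delta\|^2 .$$

**Theorem 3.2 (Instability is the price).** *Assume SETH, and let $0<\gamma<\theta\le1$. No algorithm that receives a standard model and a document, and runs in time $O(T^{2+\theta-\gamma})$, achieves either of the following.*

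*(a) Whenever $\sigma(x)\le T^\theta$, its output is $\gamma$-informative with probability at least $2/3$.*

*(b) On every document masked at rate $T^{-\theta}$, its output is $\gamma$-informative with probability at least $2/3$ over the mask and its own randomness.*

The proof is in Appendix B.

(i) By Theorems 3.1 and 3.2, **the optimal time exponent at instability $T^\theta$ is $2+\theta$** in the long-document regime.

(ii) The algorithm in Theorem 3.2 is arbitrary, and it has time to compute every attention map and the gradient. With $\theta=1$, **no truly subcubic explainer keeps a constant cosine similarity with leave-one-out scores on all inputs**. In the worst case, failing the test of Jain and Wallace is not specific to attention.

(iii) **Three layers is the threshold.** In the first layer, replacing word $j$ changes only its own tokens. The rows of these tokens can be recomputed, and every other row can be updated term by term. Over all $j$, this takes $O(KT^2)$ operations. In a second and last layer only row $1$ matters. Hence all scores can be computed exactly in $O(1)$ passes when $L\le2$.

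## 4. Gradient-based explanations

Could a post-hoc method match Theorem 3.1 without looking inside the model? We give it a generous form of access. A *query* is any point of $\mathbb B^T$, and the answer is the germ of $f$ at that point. The answer thus includes the value and all derivatives that exist. Queries may be adaptive, and computation is free. This covers gradients, Integrated Gradients, Taylor sketches, LIME and KernelSHAP.

**Theorem 4.1 (Queries do not suffice).** *There are a document with $d=T$ words and models $(f_v)_{v\in\{0,1\}^T}$, with $L=2$, $K=1$, $m=2$ and $\Lambda=3$, such that the following holds for every mask $z$. Each model has $\sigma(x_z)=1$. If $v$ is uniform, any method making at most $T/2$ queries to $f_v$ satisfies*
$$\mathbb P\big(\|\hat\Delta-\Delta(x_z)\|_1\le1/20\big)\le2^{-0.03T}.$$

The proof is in Appendix C. On the same models, sampled rollout reaches this accuracy in $O(\log T)$ passes. Hence **access to the internal computation can save a factor of order $T/\log T$ over every query-based method**. This statement needs no complexity hypothesis.

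## 5. Perturbation-based explanations: random masks and LIME

### 5.1. Random masks

The hard instances of Theorem 3.2 exploit the replacement token. It is absent from certain positions, and it attracts all the attention as soon as it appears in one of them. Such behavior cannot be common once replacements are already present at random.

**Proposition 5.1 (Masking stabilizes attention).** *For each $L$ there is $c=c(L)$ with the following property. Take any model and document, $p\in(0,1)$ and $\delta\in(0,1/2]$. Under masking at rate $p$, with probability at least $1-\delta$,*
$$\sigma(x_z)\le\frac{\big(2\Lambda K\log(T/\delta)\big)^{c}}{\min(p,1-p)}.$$

The proof is in Appendix D. The proposition also applies to unmasked random documents with suitable replacements. Following Candès et al. (2018), call $(e'_t)$ a *knockoff* of $(e_t)$ if their joint law is unchanged by exchanging them on any word. The words of the document may be dependent. If they are independent, an independent copy is a knockoff.

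**Theorem 5.2 (Random masks meet attention).**

*(a) Let $x$ be any document masked at rate $1/2$, or an unmasked random document with knockoff replacements. For $\varepsilon,\delta\in(0,1/2]$, with probability at least $1-\delta$, sampled rollout achieves $\|\hat\Delta-\Delta\|_1\le\varepsilon$ in*
$$\varepsilon^{-2}\big(2\Lambda K\log(T/\delta)\big)^{c'}$$
*passes, where $c'$ depends only on $L$.*

*(b) In the long-document regime, under masking at rate $T^{-\theta}$ with $0<\theta\le1$, error $1/4$ per word is achieved with probability $2/3$ in time $T^{2+\theta+o(1)}$. Under SETH, this exponent is optimal.*

Thus **the choice of replacement can change the cost of an explanation from cubic to nearly quadratic**. This gives a quantitative meaning to the warning of Lopardo et al. (2024) about the `[UNK]` embedding.

### 5.2. LIME and Shapley values

Draw $p$ uniformly in $[0,1]$ and mask at rate $p$. The marginal contribution of word $j$ is $M_j(z)=(1-2z_j)\Delta_j(x_z)$. For a weight function $w$, put
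$$\varphi_j=\mathbb E[w(p)M_j(z)],\qquad\varsigma_j^2=\operatorname{Var}\big(w(p)M_j(z)\big).$$
For $w=1$, the $\varphi_j$ are the Shapley values (Owen, 1972). For $w(p)=6p(1-p)$, they are the limit coefficients of LIME for text, with infinite bandwidth and no penalty, up to a shift common to all words. This is an instance of a classical least-squares identity (Ruiz et al., 1998), which we check in Appendix E.

**Corollary 5.3.** *For both choices of $w$, every integer $N\ge1$ and every $\varepsilon\in(0,1/2]$, one can compute $\hat\varphi$ with*
$$\mathbb E\|\hat\varphi-\varphi\|_1\le\varepsilon+\frac1{\sqrt N}\sum_j\varsigma_j$$
*in an expected number of passes at most $N\varepsilon^{-2}(2\Lambda K\log(T/\varepsilon))^{c''}$, where $c''$ depends only on $L$.*

The second term is the usual error bound for the estimator that evaluates every marginal contribution on $N$ masks. That estimator takes $N(d+1)$ passes. The corollary holds for every document, with no restriction on repeated words or tokenization.

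## 6. Limitation

The results are asymptotic, and we report no experiments. The constant in Theorem 3.1 is exponential in the depth, and we have not optimized $c(L)$. The algorithm stores $Td$ states and evaluates $Td$ feed-forward blocks per layer. It saves on attention only, so it helps when the length is large compared with the width.

Theorem 3.2 is conditional on SETH. Both lower bounds use constructed models, and do not say that trained models are hard. The exponent $2+\theta$ is optimal for a constant error per word. For a constant total error, Theorem 3.1 uses about $\sigma^2$ passes, and we do not know whether this is necessary. Finally, we measure faithfulness by the effect of replacing words, which is only one of the things one may ask of an explanation.

## 7. Conclusion and future work

Attention weights tell us where to sample in order to compute a faithful explanation. The optimal cost of doing so is set by how much they move when a word is replaced, and this movement is small on randomly masked documents.

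The next step is to measure $\sigma$ on trained models under different replacements. It would also be useful to combine sampled rollout with backpropagation, so as to avoid evaluating the feed-forward blocks on small changes.

# Appendix

**Organization of the Appendix.** Appendices A, B and C prove Theorems 3.1, 3.2 and 4.1. Appendix D proves Proposition 5.1, and Appendix E derives its consequences. Three standard tools are gathered in Appendix F.

## A. Proof of Theorem 3.1

We first analyze one head, in the notation of Section 3.1.

**Lemma A.1 (One head).** *Fix $u_{tj}\in\mathbb B$, $\tau\in(0,1]$ and $\delta\in(0,1/2]$. Set*
$$S=\max_t\sum_jr_{tj},\qquad\bar r_{ij}=r_{ij}+\sum_t\alpha_{it}r_{tj}+\frac Sd .$$
*Take $n=\lceil C\Lambda^2\tau^{-2}\log(T/\delta)\rceil$, with $C$ a large absolute constant. Steps 1–4 use $O(T^2(1+\Lambda S)+Tdn)$ operations. With probability at least $1-\delta$, they give $\|\hat o_{ij}-\tilde o_{ij}\|\le\tau\bar r_{ij}$ for all $i,j$.*

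*Proof.* **Cost.** Each $t$ lies in at most $2\Lambda S$ of the sets $H_j$. Therefore
$$\sum_j|H_j|\le2\Lambda ST,\qquad\sum_j\alpha_i(H_j)\le2\Lambda S.$$
Each $i$ thus belongs to at most $6\Lambda S$ exceptional pairs, and each such pair costs $O(T)$. Computing all the $\alpha_i(H_j)$ and all terms with $t\in H_j$ costs $O(Td+T\sum_j|H_j|)$. Alias tables for the $\alpha_i$ and $P_t$ take $O(T^2)$ operations to build, after which each of the $Tnd$ samples costs $O(1)$.

**Accuracy.** Fix a non-exceptional pair $(i,j)$. For $t\notin H_j$, we have $|\kappa_{itj}|\le\Lambda(r_{ij}+r_{tj})\le1$. Since these $t$ carry at least half of $\alpha_i$, we get $Z_{ij}\ge1/(2e)$. For the same $t$,
$$\|Y_{itj}\|\le\sqrt2\,|e^{\kappa_{itj}}-1|+r_{tj}\le4\Lambda(r_{ij}+r_{tj}).$$
For a sample $(t,j')$, put $X=\mathbf 1\{j'=j,\ t\notin H_j\}\,Y_{itj}/P_t(j)$. Its mean is $\sum_{t\notin H_j}\alpha_{it}Y_{itj}$, the missing part of (1). Since $1/P_t(j)\le2d$ and $r_{tj}/P_t(j)\le2S$,
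$$\|X\|\le8\Lambda d\,\bar r_{ij},\qquad\mathbb E\|X\|\le4\Lambda\bar r_{ij},\qquad\mathbb E\|X\|^2\le32\Lambda^2d\,\bar r_{ij}^{\,2}.$$
Apply Lemma F.2 to the $nd$ samples, with $\lambda=\log(2T^2/\delta)$. With probability at least $1-\delta/T^2$, the error $\zeta$ in the estimate of (1) satisfies
$$\zeta\le O(\Lambda\bar r_{ij})\big(\sqrt{\lambda/n}+\lambda/n\big)\le\tau\bar r_{ij}/100 .$$
As $\bar r_{ij}\le6$, the estimated denominator is at least $1/(2e)-0.06>1/9$. Since $\|\tilde o_{ij}\|\le1$, the ratio has error at most $18\zeta\le\tau\bar r_{ij}$. Projection on $\mathbb B$ does not increase it. A union bound over the pairs concludes. ∎

**A norm for both errors.** Write $\sigma=\sigma(x)$. For a non-negative $T\times d$ matrix $A$, define
$$\|A\|_*=\max\Big\{\max_{t,j}A_{tj},\ \frac1\sigma\max_t\sum_jA_{tj}\Big\}.$$
Fix a head and let $\alpha=\alpha(x)$. Then $\|V\|_*\le2$ and $\|\alpha A\|_*\le\|A\|_*$.

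We also need averages under the perturbed weights, $(\alpha\star A)_{ij}=\sum_t\alpha_{it}(x^j)A_{tj}$. Each entry is at most $\max A$, and also at most $(\alpha A)_{ij}+V_{ij}\max A$. Summing the second bound over $j$ gives
$$\|\alpha\star A\|_*\le2\|A\|_*.$$
This inequality is the reason why $\sigma$ is paid once, and not once per layer.

**The true changes.** Let $D^\ell_{tj}=\|h^\ell_t(x^j)-h^\ell_t(x)\|$. In each head, change first the states and then the weights. This gives, entrywise,
$$D^\ell\le\Lambda\Big(D^{\ell-1}+\frac1K\sum_k\big(\alpha^{\ell,k}D^{\ell-1}+V^{\ell,k}\big)\Big).\tag{2}$$
The words are disjoint, so $\|D^0\|_*\le2$. By (2), $\|D^\ell\|_*\le\Lambda(2\|D^{\ell-1}\|_*+2)$, whence $\|D^\ell\|_*\le2(3\Lambda)^\ell$. Set
$$\Gamma=2(3\Lambda)^L+1,\qquad\tau=\frac{\varepsilon}{6\Lambda^2\Gamma(16\Lambda^2)^L}.$$
Apply Lemma A.1 to each head with this $\tau$ and failure probability $\delta/(LK)$, conditionally on the previous layers. From now on, assume that all applications succeed.

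**The errors.** Let $u^\ell_{tj}$ be the estimates after layer $\ell$, and $E^\ell_{tj}=\|u^\ell_{tj}-h^\ell_t(x^j)\|$. Then $E^0=0$.

Suppose that $E=E^{\ell-1}$ satisfies $\|E\|_*\le1/(2\Lambda)$. In layer $\ell$, we have $r\le D^{\ell-1}+E$, so
$$\|r\|_*\le\Gamma,\qquad S\le\Gamma\sigma,\qquad\|\bar r\|_*\le3\Gamma .$$
For the last bound, note that the constant matrix $S/d$ has entries at most $\max r$ and row sums $S$.

The scores computed from $(u_{tj})_t$ differ from the true scores on $x^j$ by at most $\Lambda(E_{ij}+E_{tj})\le1$. Lemma F.1 yields
$$\|\tilde o_{ij}-o_i(x^j)\|\le(\alpha\star E)_{ij}+4\Lambda\big(E_{ij}+(\alpha\star E)_{ij}\big).$$
The matrix on the right has norm at most $14\Lambda\|E\|_*$. Adding the sampling error and applying $\Phi$, we obtain
$$\|E^\ell\|_*\le15\Lambda^2\|E^{\ell-1}\|_*+3\Lambda\Gamma\tau .$$
By induction, $\|E^\ell\|_*\le3\Lambda\Gamma\tau(16\Lambda^2)^\ell\le\varepsilon/(2\Lambda)$ for all $\ell\le L$. This also maintains the supposition made above.

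Finally, $|\hat\Delta_j-\Delta_j|\le\Lambda E^L_{1j}$, which gives both error bounds. Since $S\le\Gamma\sigma$ in every layer and $d\le T$, the cost is $O(\Lambda\Gamma\sigma+n)$ passes. ∎

The recursion also tolerates an extra error $\tau/d$ in every entry of every layer, so the estimates may be rounded.

## B. Proof of Theorem 3.2

**Three lists.** We use the split-and-list reduction of Williams (2005). By the sparsification lemma (Impagliazzo, Paturi and Zane, 2001), it is enough to decide $k$-CNF formulas with $N$ variables and $O(N)$ clauses in time $O(2^{(1-\eta)N})$, where $\eta>0$ depends on neither $k$ nor the clause density.

Put $n=\lfloor T^\theta/10\rfloor$ and $M=\lfloor T/2\rfloor$. Choose $T=\Theta(2^{N/(2+\theta)})$ with $nM^2\ge2^{N+3}$. Split the variables into three groups with at most $n$, $M$ and $M$ assignments. Represent each partial assignment by the indicator vector of the clauses that it does not satisfy. After repeating vectors if needed, we have lists
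$$a_1,\dots,a_n,\qquad b_1,\dots,b_M,\qquad c_1,\dots,c_M\quad\text{in }\{0,1\}^\nu,$$
where $\nu\le\log^2T$ for large $T$.

Call $j$ *good* if $a_j\circ b_s\circ c_{s'}=0$ for some $s,s'$, where $\circ$ is the entrywise product. The formula is satisfiable exactly when a good index exists. A given index can be tested in time $O(T^2\nu)$.

In the same time, we test whether some $b_s\circ c_{s'}$ vanishes, in which case the formula is satisfiable. We may therefore assume that none does.

**The document.** Position $1$ is `[CLS]`, and each other position is a word. The $n$ positions after `[CLS]` are called *probes*, and we identify them with $[n]$. Besides a constant coordinate, each embedding has two parts.

- The positional part is a pair $(a,\pi)$. It equals $(a_j,1)$ at probe $j$, $(\mathbf 1,3/2)$ at `[CLS]`, and $(\mathbf 1,0)$ elsewhere.
- The token part is a triple $(b,c,\mu)$. It equals $(b_s,c_s,0)$ at the $s$-th position after the probes, for $s\le M$, and $(\mathbf 1,\mathbf 1,0)$ elsewhere. For `[UNK]` it equals $(\mathbf 1,\mathbf 1,1)$.

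We write $b(t)$, $c(t)$, $\pi(t)$ and $\mu(t)$ for the values at position $t$.

**The model.** Let $R=\lceil6\log T\rceil$. In each head below, a non-maximal score is at least $R/2$ below the maximum. The non-maximal positions therefore receive total weight at most $T^{-2}$. The ReLU map $\rho(y)=\min(1,\max(0,2y-1/2))$ rounds any number within $1/4$ of $0$ or $1$. We describe the computation when at most one probe is masked.

1. The first layer has scores $R(\mu(t)+\pi(t))$. The unique maximizer is the masked probe if there is one, and `[CLS]` otherwise. Let $a$ be its vector, and $\hat a$ the attention average. Position $i$ stores $q_i=\rho(\hat a+b(i)-\mathbf 1)=a\circ b(i)$.
2. The second layer has scores $-R\langle q_i,c(t)\rangle$. From the attention average $\hat c$, position $i$ computes $\sum_l\max(0,q_{il}+\hat c_l-1)=\langle q_i,\hat c\rangle$. This is within $\nu T^{-2}$ of the integer $\min_t\langle q_i,c(t)\rangle$. Hence $y_i=1-\rho(\langle q_i,\hat c\rangle)$ indicates whether this minimum is zero.
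3. The third layer has scores $Ry_t$. Rounding the attention average of the $y_t$ gives $f=\max_ty_t$.

Clip all coordinates to $[0,2]$ and divide the states by $2m$, where $m=O(\nu)$, compensating in the weights. The states then lie in $\mathbb B$, and the model is standard.

**The scores.** Consider any mask that leaves the probes unmasked. Then $a=\mathbf 1$, so our assumption gives $y_i=0$ for all $i$, and $f=0$. This remains true after flipping a word that is not a probe.

After masking probe $j$, the output is $1$ exactly when $a_j\circ b(i)\circ c(t)=0$ for some $i,t$. In that case $j$ is good, because $\mathbf 1$ dominates every vector of the lists. Therefore $\Delta=-\mathbf 1_J$, where $J$ is a set of good indices. If the formula is satisfiable and the (at most two) positions holding the $b$ and $c$ of a solution are unmasked, then $J\ne\emptyset$.

**The instability.** Take the unmasked document and a row $i$. The probes contribute at most $2n$ to $\sum_jV_{ij}$. We bound the contribution of the other words in each layer.

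- In layer 1, the row stays within $2T^{-2}$ of the point mass at `[CLS]`, so they contribute at most $4/T$.
- In layer 2, the word at position $i$ contributes at most $2$. A word at position $t\ne i$ changes only the score of $t$, and cannot increase it. It contributes at most $2\alpha_{it}$.
- In layer 3, they contribute nothing.

Thus $\sigma\le2n+5\le T^\theta$ for large $T$.

**The reduction.** Run the supposed algorithm on the unmasked document in case (a), and on a random mask in case (b). Suppose that the formula is satisfiable. In case (b), the probes and the positions of a fixed solution are all unmasked with probability at least $1-(n+2)T^{-\theta}\ge5/6$ for large $T$. In both cases, with probability at least $1/2$, we have $\Delta=-\mathbf 1_J$ with $J\neq\emptyset$ and the output is $\gamma$-informative.

If $\|\hat\Delta-\Delta\|_\infty\le1/4$, the index maximizing $|\hat\Delta_j|$ lies in $J$. Otherwise, the Cauchy–Schwarz inequality gives
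$$\sum_{j\in J}\hat\Delta_j^2\ge\frac{\langle\hat\Delta,\Delta\rangle^2}{|J|}\ge T^{-\gamma/2}\|\hat\Delta\|^2 .$$
Then, among $\lceil10T^{\gamma/2}\rceil$ indices drawn proportionally to $\hat\Delta_j^2$, one lies in $J$ with probability at least $1-e^{-10}$.

Test the maximizer and the sampled indices, and accept if one of them is good. This never accepts an unsatisfiable formula, and three repetitions give bounded error. The total time is
$$O\big(T^{2+\theta-\gamma}+T^{2+\gamma/2}\nu\big)=O\big(T^{2+\theta-\gamma/2}\log^2T\big).$$
Since $T^{2+\theta}=\Theta(2^N)$, this contradicts SETH. ∎

## C. Proof of Theorem 4.1

Let $e_t=(0,0)$ and $e'_t=(1,0)$, and let each position be a word. All scores are zero, so attention is uniform and $\sigma=1$. With $\operatorname{clip}$ denoting truncation to $[0,1]$, set
$$g(y)=\operatorname{clip}(5y-2),\qquad a(y)=\operatorname{clip}\big(3\min(y,1-y)\big).$$
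With subscripts on $h$ and $o$ denoting coordinates, define
$$\Phi^1_t(h,o)=\tfrac12\big(v_tg(h_1),\,a(h_1)\big),\qquad\Phi^2_t(h,o)=\Big(\big(\operatorname{dist}(2o_1,\tfrac2T\mathbb Z)-2|o_2|\big)_+,\,0\Big),$$
and let $\psi$ be the first coordinate. These maps satisfy our assumption with $\Lambda=3$. The distance function can be computed by $O(\log T)$ successive ReLU foldings. If $y_t$ is the first coordinate of the $t$-th input, then
$$f_v=\frac1T\Big(\operatorname{dist}\Big(\sum_tv_tg(y_t),\,2\mathbb Z\Big)-\sum_ta(y_t)\Big)_+ .$$
In particular $f_v(x_z)=(\langle v,z\rangle\bmod2)/T$. Hence $|\Delta_j(x_z)|=v_j/T$ for every $z$.

Each query has at most two possible answers. Indeed, if some $y_t$ lies in $[2/5,3/5]$, then $a(y_t)=1$ near the query, so $f_v$ vanishes there. Otherwise each $g(y_t)$ is locally constant and equal to $0$ or $1$. The germ of $f_v$ is then determined by the parity of $\sum_tv_tg(y_t)$.

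Fix the randomness of the method. It has at most $2^{T/2}$ possible outputs. If $\|\hat\Delta-\Delta\|_1\le1/20$, thresholding $T|\hat\Delta_j|$ at $1/2$ recovers $v$ with at most $T/10$ errors. A given output is therefore successful for at most $\sum_{k\le T/10}\binom Tk\le2^{0.47T}$ vectors $v$. The success probability is at most $2^{0.5T+0.47T-T}$. ∎

## D. Proof of Proposition 5.1

**Sketch of the proof.** Small changes of the states move attention little, by Lemma F.1. The difficulty is to bound the number of large changes, and the attention that they attract. We approximate each softmax head by an average of randomly perturbed hard heads. The resulting model is a constant-depth circuit, so few words affect its choices. Both quantities are controlled by this number of words.

We first take $p=1/2$, and put $\eta=1/(2\Lambda)$ and $\delta_1=\delta/(4T)$.

**Step 1: a hard-attention surrogate.** Draw independent standard Gumbel variables $G^{\ell,k,a}_{it}$, for $a\in[n]$. The same variables are used for all masks. Starting from $\tilde h^0=h^0$, define the *winners*
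$$w^{\ell,k,a}_i=\arg\max_t\Big(s^{\ell,k}_{it}(\tilde h^{\ell-1}_i,\tilde h^{\ell-1}_t)+G^{\ell,k,a}_{it}\Big),$$
breaking ties by index. The output of a head is the average of the states of its $n$ winners, and $\tilde h^\ell_i$ is obtained by applying $\Phi^\ell_i$.

Fix a mask and condition on the earlier layers. By the Gumbel-max identity, the winners are independent draws from the softmax $\tilde\alpha_i$ of the surrogate scores. Take
$$\tau=(11\Lambda^2)^{-L},\qquad n=\lceil C\tau^{-2}\log(LKT/\delta_1)\rceil .$$
By Lemma F.2, with probability at least $1-\delta_1$, every average is within $\tau$ of its conditional mean, at $z$ and at all its $d$ neighbors.

On this event, consider one of these masks and let $\epsilon_\ell=\max_t\|\tilde h^\ell_t-h^\ell_t\|$. As long as $\epsilon_{\ell-1}\le\eta$, Lemma F.1 gives $\|\tilde\alpha_i-\alpha_i\|_1\le8\Lambda\epsilon_{\ell-1}$. Hence $\epsilon_\ell\le10\Lambda^2\epsilon_{\ell-1}+\Lambda\tau$. By induction,
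$$\epsilon_\ell\le\Lambda\tau(11\Lambda^2)^{\ell-1}\le\eta/2\qquad\text{for all }\ell\le L.\tag{3}$$

**Step 2: the surrogate is a shallow circuit.** This step follows Hao et al. (2022). Fix $G$. The *transcript* $R^0_t$ consists of the index $t$ and the mask bit of its word, taken to be $0$ if $t$ lies in no word. The transcript $R^\ell_i$ consists of $R^{\ell-1}_i$, followed by the transcripts $R^{\ell-1}_w$ of the $Kn$ winners of row $i$.

Each $R^\ell_t$ begins with $t$ and determines $\tilde h^\ell_t$. Its length is at most
$$b=(Kn+1)^L(\lceil\log_2T\rceil+1)\quad\text{bits}.$$

Whether $t$ beats $t'$ in a given draw of row $i$ depends on three transcripts. It is therefore a CNF with at most $2^{3b}$ clauses in the transcript bits of the previous layer. A bit of the winner's transcript is the OR over $t$ of "$t$ beats every other position, and this bit of $R^{\ell-1}_t$ is $1$". Its negation has the same form. Every transcript bit is thus computed from $z$ by an AND/OR circuit of depth at most $3L$ and size $2^{O(b)}$.

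Let $N^\ell_i$ be the number of $j$ with $R^\ell_i(z\oplus j)\neq R^\ell_i(z)$. Apply Lemma F.3 and a union bound over the transcript bits. With probability at least $1-\delta_1$ over $z$,
$$N^\ell_i\le N_0:=\big(C(b+\log(T/\delta))\big)^{3L+2}\qquad\text{for all }\ell,i.\tag{4}$$

Together, (3) and (4) fail with probability at most $2\delta_1$ over $(z,G)$. By Markov's inequality, for all $z$ outside a set of probability $\delta$, they fail with conditional probability at most $1/(2T)$. Fix such a $z$. Then $\mathbb E_GN^\ell_i\le N_0+1$.

**Step 3: large changes are rare and attract little attention.** Define $D^\ell$ as in Appendix A, at the document $x_z$. Fix a layer $\ell$, a head and a row $i$. Let $\alpha$ and $\alpha^j$ denote this row at $z$ and at $z\oplus j$. Set
$$H_j=\{t:D^{\ell-1}_{tj}>\eta\}.$$
These sets do not depend on $G$.

Let $\mathcal A$ be the event that $\epsilon_{\ell-1}\le\eta/2$ at $z$ and at all its neighbors. It has probability at least $1/2$, and depends only on the Gumbel variables of layers before $\ell$. On $\mathcal A$, if $t\in H_j$, then $\tilde h^{\ell-1}_t$ differs between $z$ and $z\oplus j$. So does $R^{\ell-1}_t$.

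Choosing one $G$ that satisfies (3) and (4), we see that each $t$ lies in at most $N_0$ of the sets $H_j$. In particular,
$$\sum_j\alpha(H_j)\le N_0.\tag{5}$$

On $\mathcal A$, the surrogate scores are within $1/2$ of the true ones, so each surrogate weight is at least $1/e$ times the true weight. Let $\mathcal A_j$ be the event that $\mathcal A$ holds and that the first winner of our row at $z\oplus j$ lies in $H_j$. Then
$$\mathbb P_G(\mathcal A_j)\ge\frac{\alpha^j(H_j)}{2e}.$$
On $\mathcal A_j$, either this winner differs from the one at $z$, or it is the same position with a different transcript. In both cases $R^\ell_i(z\oplus j)\ne R^\ell_i(z)$. Summing over $j$ gives
$$\sum_j\alpha^j(H_j)\le2e\,\mathbb E_GN^\ell_i\le2e(N_0+1).\tag{6}$$

**Step 4: small changes.** We claim that
$$\|\alpha^j-\alpha\|_1\le2\cdot\mathbf 1\{i\in H_j\}+4\alpha(H_j)+2\alpha^j(H_j)+4\Lambda D^{\ell-1}_{ij}+8\Lambda\sum_t\alpha_tD^{\ell-1}_{tj}.$$
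This is trivial if $i\in H_j$ or $\alpha(H_j)>1/2$. Otherwise, condition both distributions on the complement of $H_j$. This moves them by $2\alpha(H_j)$ and $2\alpha^j(H_j)$, and at most doubles the entries of $\alpha$. The remaining scores change by at most $\Lambda(D^{\ell-1}_{ij}+D^{\ell-1}_{tj})\le1$. Lemma F.1 then proves the claim.

Put $S_\ell=\max_t\sum_jD^\ell_{tj}$. Summing the claim over $j$, and using (5) and (6), we get
$$\sum_jV^{\ell,k}_{ij}\le28N_0+12\Lambda S_{\ell-1}.$$
By (2), $S_\ell\le14\Lambda^2S_{\ell-1}+28\Lambda N_0$, and $S_0\le2$. Hence
$$\sigma(x_z)\le(2\Lambda)^{O(L)}N_0\le Q:=\big(2\Lambda K\log(T/\delta)\big)^{c}$$
for a suitable $c=c(L)$. We may assume $Q\ge8$.

**Step 5: other rates.** By exchanging $e$ and $e'$, we may assume $p\le1/2$. Declare each word *eligible* with probability $2p$, and mask each eligible word with probability $1/2$. This is masking at rate $p$.

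Condition on the eligible set, and apply the case $p=1/2$ with only these words. With probability at least $1-\delta$, every row satisfies $\sum_{j\text{ eligible}}V_{ij}\le Q$.

Now condition on $z$ instead, which fixes all the $V_{ij}\in[0,2]$. The words are eligible independently, each with probability at least $p$. Suppose that some row has $\sum_jV_{ij}>2Q/p$. Its eligible part has mean $\mu>2Q\ge16$ and variance at most $2\mu$. By Chebyshev's inequality, this part exceeds $Q$ with probability at least $1/2$.

Therefore $\mathbb P(\sigma(x_z)>1+2Q/p)\le2\delta$. Halving $\delta$ and increasing $c$ completes the proof. ∎

## E. Proofs of Theorem 5.2 and Corollary 5.3

**Proof of Theorem 5.2.** The joint law of a document and its knockoff is unchanged by masking at rate $1/2$. In both cases of (a), Proposition 5.1 therefore gives $\sigma\le\sigma_0:=2(2\Lambda K\log(2T/\delta))^c$ with probability at least $1-\delta/2$. Apply Theorem 3.1 with accuracy $\varepsilon/\sigma_0$ and failure probability $\delta/2$.

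For (b), Proposition 5.1 gives $\sigma\le T^{\theta+o(1)}$ with probability at least $5/6$. Apply Theorem 3.1 with $\varepsilon=1/4$ and $\delta=1/6$, stopping the algorithm if it exceeds the resulting time bound. Optimality is Theorem 3.2(b). ∎

**Proof of Corollary 5.3.** Use Proposition 5.1 with $\delta=1/T$, together with $\sigma\le3T$. With $Q=(4\Lambda K\log T)^c$, this gives
$$\mathbb E\,\sigma(x_z)\le\bar\sigma:=3+\int_0^1\min\Big(3T,\frac{Q}{\min(p,1-p)}\Big)\,dp=O(Q\log T).$$
Draw $N$ independent pairs $(p,z)$. On each, run sampled rollout with accuracy $\varepsilon/(3\bar\sigma)$ and failure probability $\varepsilon/(6\Lambda T)$. Let $\hat\varphi_j$ be the average of $w(p)(1-2z_j)\hat\Delta_j$.

A failed run has $\ell_1$ error at most $2\Lambda d$. The expected $\ell_1$ error of a run is thus at most $2\varepsilon/3$. Since $w\le3/2$, the expected distance from $\hat\varphi$ to the exact Monte Carlo average is at most $\varepsilon$. That average has expected error at most $\sum_j\varsigma_j/\sqrt N$.

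A successful run obeys the cost bound of Theorem 3.1, which is linear in $\sigma$. Any run costs $O(\Lambda d+n)$ passes by Lemma A.1, because $S\le2d$. Taking expectations gives the stated cost. ∎

**The LIME identity.** LIME draws the number of masked words uniformly in $[d]$, and then a uniform set of that size. This is the law of Section 5.2 conditioned on $z\ne0$.

Let $y=\mathbf 1-z$, and let $\beta_0+\langle\beta,y\rangle$ be the least-squares fit of $f(x_z)$ under LIME's law. The normal equations imply
$$\mathbb E\big[(f(x_z)-\beta_0-\langle\beta,y\rangle)(y_j-y_k)\big]=0.$$
The point $z=0$ contributes nothing to this expression, so it also vanishes under the unconditioned law. Given $p$, the coordinates of $y$ are independent, and the conditional expectation equals
$$p(1-p)\big(\mathbb E[M_j-M_k\mid p]-(\beta_j-\beta_k)\big).$$
Since $\mathbb E[p(1-p)]=1/6$, we obtain $\beta_j-\beta_k=\varphi_j-\varphi_k$.

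## F. Technical results

**Lemma F.1 (Softmax perturbation).** *Let $\alpha$ and $\alpha'$ be probability vectors with $\alpha'_t\propto\alpha_te^{\kappa_t}$. Then $\|\alpha'-\alpha\|_1\le2\sum_t\alpha_t|e^{\kappa_t}-1|$. If all $|\kappa_t|\le1$, this is at most $4\sum_t\alpha_t|\kappa_t|$.*

*Proof.* Let $g_t=\alpha_te^{\kappa_t}$. Then $\|\alpha'-g\|_1=|1-\sum_tg_t|\le\|g-\alpha\|_1$. Conclude by the triangle inequality and the bound $|e^\kappa-1|\le2|\kappa|$ on $[-1,1]$. ∎

**Lemma F.2 (Vector Bernstein inequality; Pinelis, 1994).** *Let $X_1,\dots,X_N$ be i.i.d. in a Euclidean space, with $\|X_1\|\le M$ and $\mathbb E\|X_1\|^2\le v$. Let $\lambda=\log(2/\delta)$. With probability at least $1-\delta$,*
$$\Big\|\frac1N\sum_aX_a-\mathbb EX_1\Big\|\le C\Big(\sqrt{\frac{v\lambda}N}+\frac{M\lambda}N\Big),$$
*where $C$ is an absolute constant.*

**Lemma F.3 (Sensitivity of shallow circuits).** *Let $g$ be computed by an unbounded fan-in AND/OR circuit of depth $q$, with negations at the inputs and at most $M\ge2$ gates and variables. Let $\delta\le1/2$ and $\lambda=\log(M/\delta)$. For uniform $z$, with probability at least $1-2\delta$, at most $8(C\lambda)^{q+1}$ indices $j$ satisfy $g(z\oplus j)\ne g(z)$. Here $C\ge1$ is an absolute constant.*

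*Proof.* We use the following standard consequence of the switching lemma (Linial et al., 1993; O'Donnell, 2014, Section 4.5). Leave each variable free with probability $(C\lambda)^{-q}$, and fix the others uniformly at random. Then, with probability at least $1-\delta$, the restriction of $g$ has a decision tree of depth at most $C\lambda$.

Fix the non-free variables according to $z$. Suppose that $z$ has more than $8(C\lambda)^{q+1}$ sensitive indices. The number of free ones is binomial with mean above $8C\lambda$. By Chebyshev's inequality, it exceeds $C\lambda$ with probability at least $1/2$. A decision tree for the restriction must query all of them on input $z$. Such $z$ therefore have probability at most $2\delta$. ∎
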